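# Reinforcement Learning with Human Feedback under an Unknown Choice Model: Rankings of Logarithmic Length Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard guarantees for Reinforcement Learning with Human Feedback (RLHF) assume that the labeler's noise law is known, as in the Bradley–Terry–Luce and Plackett–Luce models. We determine how long the rankings must be for this assumption to be dropped. The learner observes $n$ rankings of $K$ sampled responses, and the noise law is an unknown member of a nonparametric class of analytic densities. When $K\ge C\log n$, a likelihood estimator recovers the reward up to scale at rate $\tilde O(\sqrt{d/(nK)})$, with no richness condition on the features. Up to logarithms, this is the optimal rate for known noise, and pessimism transfers it to the learned policy. When $K\le c\log n$, every algorithm has worst-case sub-optimality at least $n^{-1/5}$. When $K$ is any fixed number, the optimal policy is not identifiable, even in a fully covered problem with two actions and three outcomes. The upper bound extends to nonlinear rewards, and to arbitrarily chosen lists of length $C\log^2 n$.

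## 1 Introduction

RLHF turns rankings into numerical rewards and then optimizes their expectation. The conversion requires a model of the labeler. Zhu, Jordan and Jiao (2023) analyzed it under the Bradley–Terry–Luce (BTL) and Plackett–Luce (PL) models. For $d$-dimensional linear rewards, they showed that a pessimistic maximum likelihood estimator (MLE) has sub-optimality $O(\sqrt{d/n})$ when the data cover the optimal policy. They left open the extension to a general theory of behavioral models.

The standard behavioral models share one form. Given a prompt $s$ and responses $a_1,\dots,a_K$, the labeler sorts the utilities

$$U_j=r^\star(s,a_j)+\varepsilon_j,\qquad \varepsilon_1,\dots,\varepsilon_K\ \text{i.i.d. with distribution function }F. \tag{1}$$

Gumbel noise gives the PL model, and Gaussian noise gives the Thurstone model. In practice $F$ is unknown.

Without knowing $F$, one can still learn which of two compared responses is better. Policy optimization needs more. To weigh a sure outcome against a gamble, or to extrapolate linearly to an unseen response, one needs *ratios* of reward differences. In the BTL analysis these ratios come from the assumed shape of $F$. We ask when they can be learned from the rankings themselves, and show that the answer is governed by the list length.

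### 1.1 Main Results

**Long rankings.** Logarithmic length makes knowledge of $F$ unnecessary.

**Theorem 1.1 (Informal).** *Suppose the responses in each list are independent draws from a policy and $K\ge C\log n$. Without knowing $F$, one can find $\hat\theta$ and $\hat\pi$ such that, with high probability and for some scale $\lambda\asymp1$,*

$$\|\hat\theta-\lambda\theta^\star\|_{\Sigma_{\mathcal D}}=\tilde O\Big(\sqrt{\tfrac d{nK}}\Big),\qquad \mathsf{SubOpt}(\hat\pi)=\tilde O\Big(\Lambda\sqrt{\tfrac d{nK}}\Big).$$

*Here $\Sigma_{\mathcal D}$ is the covariance of the compared feature differences and $\Lambda$ is the single-policy coverage coefficient. For arbitrary lists, the same holds when $K\ge C\log^2n$.*

**Short rankings.** The logarithm cannot be avoided.

**Theorem 1.2 (Informal).** *In a decision problem with two actions, three outcomes and full coverage, the minimax sub-optimality under unknown $F$ is*

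| List length | Minimax sub-optimality |
|---|---|
| any fixed $K$ | at least $c_K>0$ for all $n$ |
| $K\le c\log n$ | at least $n^{-1/5}$ |
| $K\ge C\log n$ | $\tilde\Theta\big((nK)^{-1/2}\big)$ |

Under the PL model, splitting a ranking into pairs costs only statistical efficiency. Under unknown noise, it can destroy identifiability. Our estimator splits each ranking into sublists of logarithmic length instead.

### 1.2 Related Work

**Ranking with a known noise law.** Hajek, Oh and Xu (2014), Shah et al. (2016) and Vojnović and Yun (2016) give estimation rates for PL and Thurstone models. Zhan et al. (2024) extend pessimistic RLHF to general reward classes with a known link. Lee, Yi and Oh (2025) obtain a $K^{-1/2}$ improvement from longer lists in online learning under PL. In all these models, pairs already identify the reward.

**Unknown links.** Classical semiparametric choice estimators identify a linear index through a continuously distributed regressor (Han, 1987; Klein and Spady, 1993; Yan and Yoo, 2019). The closest work in RLHF is Kallus (2025), who learns policies from pairs under an unrestricted link. His guarantees assume that observationally equivalent rewards are affinely related, which he verifies when the sampled reward gaps fill intervals. We restrict the noise to a smooth class and need no such condition on the data. Alovisetti, Mussi and Metelli (2026) recover the order of items under unknown log-concave noise, without estimating reward ratios. Cherapanamjeri et al. (2025) show that triples identify correlated Gaussian utilities while pairs do not. We are not aware of an earlier list-length threshold for nonparametric noise, or of an impossibility result for every fixed $K$.

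**Techniques.** An infinitely long ranking reveals the utility distributions up to a common monotone transformation. Uniqueness questions for such systems go back to Levine (1970), and D'Haultfœuille and Février (2015) use related compositions of quantile maps. Lemma A.2 is a quantitative relative of the periodicity theorem of Fine and Wilf (1965). Unbiased estimation from Poissonized counts is standard in functional estimation (Jiao et al., 2015; Wu and Yang, 2016). Our likelihood argument combines the usual Hellinger bound (Zhang, 2006) with the blocking device of Hoeffding (1963). The pessimism step is that of Zhu, Jordan and Jiao (2023).

## 2 Preliminaries

**Notations.** We write $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$ and use $\mathsf{TV}$ for total variation distance. For $\delta\in(0,1/2]$, let $\iota=\log(nK/\delta)$. Constants $c,C>0$ depend only on the quantities $M,\tau,\gamma,R$ below and may change from line to line.

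### 2.1 Rewards and Policies

**Assumption 2.1.** The reward $r^\star$ belongs to a known class $\mathcal R$ of functions with values in $[-R,R]$. We write $\mathcal N(\eta)$ for the size of a smallest sup-norm $\eta$-net of $\mathcal R$, assumed finite.

In the *linear case*, $r_\theta(s,a)=\langle\theta,\phi(s,a)\rangle$ with $\theta\in\mathbb R^d$, $\|\theta\|_2\le B$, $\|\phi\|_2\le L$ and $R=LB$. A policy $\pi$ has a known expected feature $\bar\phi(\pi)$ and value $J(\pi)=\langle\theta^\star,\bar\phi(\pi)\rangle$. We set $\mathsf{SubOpt}(\pi)=J(\pi^\star)-J(\pi)$, where $\pi^\star$ is optimal.

This covers contextual bandits with a known prompt distribution. It also covers Markov decision processes (MDPs) with known transitions, where a response is a trajectory and $\phi$ is its cumulative feature.

### 2.2 Sampling Procedure and Comparison Model

We condition on the prompts $s^1,\dots,s^n$, which may all be distinct. The lists $(a^i_1,\dots,a^i_K)$ arise in one of two ways.

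- **Sampled lists.** All responses are independent, and those in list $i$ share an arbitrary unknown distribution.
- **Arbitrary lists.** The responses are fixed in advance.

The ranking $\sigma^i$ follows (1). Every entry of every list receives independent noise, including entries with equal features.

**Assumption 2.2.** Fix $M>0$, $\tau\in(0,1]$ and a continuous function $\gamma:\mathbb R\to(0,\infty)$. The law $F$ belongs to the class $\mathcal F$ of distribution functions whose density $f$ satisfies $f\ge\gamma$ on $\mathbb R$ and extends analytically to $|\operatorname{Im}z|<\tau$, with $|f(z)|\le Me^{-\tau|\operatorname{Re}z|}$ there.

For suitable parameters, $\mathcal F$ contains the Gumbel, Gaussian and logistic laws and all their mixtures. It also contains the law of $Z+W$, where $Z$ is standard Gaussian and $W$ is *any* independent variable with $\mathbb Ee^{|W|}$ below a given constant. We do not assume symmetry or log-concavity.

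Rescaling rewards and noise together leaves the rankings unchanged, and so does adding a function of the prompt to the reward. We therefore measure error up to scale in the semi-norm

$$\|g\|_{\mathcal D}^2=\frac{2}{nK(K-1)}\sum_{i=1}^n\sum_{j<j'}\big(g(s^i,a^i_j)-g(s^i,a^i_{j'})\big)^2 .$$

In the linear case, $\Sigma_{\mathcal D}$ is the symmetric matrix with $\|r_\theta\|_{\mathcal D}=\|\theta\|_{\Sigma_{\mathcal D}}$.

### 2.3 Organization

Section 3 gives the algorithms and upper bounds, and Section 4 gives the lower bounds. Appendices A and B contain the proofs.

## 3 Learning from Long Rankings

### 3.1 Algorithms: Sublist MLE and Pessimistic MLE

Let $C_0$ be a sufficiently large constant and put $\eta=\delta/(C_0nK)$. Let $\mathcal Q$ be the product of a smallest sup-norm $\eta$-net of $\mathcal R$ and a smallest total variation $\eta$-net of $\mathcal F$. Set

$$k=\lceil C_0\iota\rceil\ \text{ for sampled lists},\qquad k=\lceil C_0\iota^2\rceil\ \text{ for arbitrary lists}.$$

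For a tuple $S$ of $k$ distinct positions in list $i$, let $P^{r,F}_{i,S}$ be the law of the restricted ranking $\sigma^i|_S$ given the responses. The *sublist MLE* fits reward and noise jointly:

$$(\hat r,\hat F)\in\arg\max_{(r,F)\in\mathcal Q}\ \sum_{i=1}^n\sum_{S}\log P^{r,F}_{i,S}\big(\sigma^i|_S\big).$$

With $k=2$ and $F$ fixed at the Gumbel law, this would be the pairwise objective of InstructGPT (Ouyang et al., 2022).

**Theorem 3.1.** *Under either sampling procedure, suppose $K\ge k$. With probability at least $1-\delta$, there is $\lambda\in[c,C]$ such that*

$$\|\hat r-\lambda r^\star\|_{\mathcal D}^2\le C\,\iota^2\,\frac{\log\mathcal N(\eta)+\iota^3}{nK}.$$

The condition $K\ge k$ holds when $K\ge C\log(n/\delta)$ for sampled lists, and when $K\ge C\log^2(n/\delta)$ for arbitrary lists. The proof is in Appendices A.1–A.4.

In the linear case, write $\hat r=r_{\hat\theta}$ and set

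$$\Sigma=\Sigma_{\mathcal D}+\frac{I}{B^2nK},\qquad \beta=C\sqrt{\frac{\iota^3(d+\iota^2)}{nK}}.$$

Given a reference vector $v\in\mathbb R^d$, let $\hat\pi_{\mathsf{PE}}$ maximize

$$\hat J(\pi)=\langle\hat\theta,\bar\phi(\pi)-v\rangle-\beta\,\|\bar\phi(\pi)-v\|_{\Sigma^{-1}}.$$

**Theorem 3.2.** *Under the conditions of Theorem 3.1, with probability at least $1-\delta$,*

$$\mathsf{SubOpt}(\hat\pi_{\mathsf{PE}})\le C\sqrt{\frac{\iota^3(d+\iota^2)}{nK}}\ \|\bar\phi(\pi^\star)-v\|_{\Sigma^{-1}}.$$

The proof is in Appendix A.5.

### 3.2 Discussion

**Remark 3.3 (Why length helps).** Suppose $(r,F)$ and $(\tilde r,\tilde F)$ both fit the data, and let $\psi=\tilde F^{-1}\circ F$. The position of a response in a long list measures the quantile of its utility. A pair with reward gaps $\Delta$ and $\tilde\Delta$ in the two models then forces $\psi(t+\Delta)-\psi(t)\approx\tilde\Delta$ on a whole interval of $t$. These equations are compatible only if all pairs share the same ratio $\tilde\Delta/\Delta$. A sampled list of length $k$ enforces a smoothed form of the equations up to an error $e^{-ck}$, which falls below the sampling error at $k\asymp\log n$.

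**Remark 3.4 (Uniformity in the data).** The reward gaps may be discrete, tied or arbitrarily small, and $\Sigma_{\mathcal D}$ may be singular. One scale $\lambda$ serves all prompts, although responses to different prompts are never compared.

## 4 Failure of Short Rankings and Lower Bounds

Let $F_0(t)=\exp(-e^{-t})$ be the Gumbel law, with density $f_0$. In this section we assume $M\ge4$ and $\gamma\le f_0/2$, so that $\mathcal F$ contains small perturbations of $F_0$.

The *lottery MDP* has three outcomes $0,1,2$ with features $0,e_1,e_2\in\mathbb R^2$, and hence rewards $0,\theta_1,\theta_2$. The safe action leads to outcome 1. The risky action leads to outcome 2 with known probability $b$, and to outcome 0 otherwise. The optimal action is determined by the sign of $b\theta_2-\theta_1$. Lists are sampled from the uniform policy, which covers every policy with density ratio at most 2.

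**Theorem 4.1.** *For every $K\ge2$ and $\epsilon\in(0,1/2)$, there are $b\in[1/2,3/4]$ and two models $(\theta^\pm,F^\pm)$, with $\|\theta^\pm\|_2\le2$ and $F^\pm\in\mathcal F$, such that:*

1. *every list of at most $K$ outcomes has exactly the same ranking law in both models;*
2. *the risky action is strictly optimal in one model, and the safe action in the other;*
3. *both noise densities lie between $(1-\epsilon)f_0$ and $(1+\epsilon)f_0$.*

To treat growing $K$, define the minimax risk of the lottery MDP as

$$\mathsf{Risk}(n,K)=\sup_{b\in[1/2,3/4]}\ \inf_{\hat\pi}\ \sup_{\|\theta^\star\|_2\le2,\ F\in\mathcal F}\mathbb E[\mathsf{SubOpt}(\hat\pi)].$$

**Theorem 4.2.** *For all $n,K\ge2$:*

*(a) $\mathsf{Risk}(n,K)\ge c_K$ for some $c_K>0$ independent of $n$.*

*(b) $\mathsf{Risk}(n,K)\ge C^{-K}n^{-1/6}$. In particular, the risk is at least $n^{-1/5}$ when $K\le c\log n$.*

*(c) If $K\ge C\log n$, then $\dfrac{c}{\sqrt{nK}}\le\mathsf{Risk}(n,K)\le\dfrac{C\log^{5/2}(nK)}{\sqrt{nK}}$.*

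Both theorems are proved in Appendix B. The lower bounds also hold when the learner chooses its lists of outcomes adaptively.

**Remark 4.3 (Contextual bandits).** Random transitions are not essential. Take two equally likely prompts. The first has responses with features $0,e_1,e_2$, sampled uniformly. The second has responses with features $e_1$ and $be_2$, and only the former is sampled. The population feature coverage is bounded, and the same lower bounds hold up to a factor of two.

**Remark 4.4 (Splitting).** An objective that sums over sublists of a fixed size $k$ has the same expectation under the two models that Theorem 4.1 gives for length $k$. Its population optimum therefore cannot select the optimal action in both, however long the original rankings are.

## 5 Conclusion

For sampled lists and analytic noise, length of order $\log n$ is necessary and sufficient for RLHF to match the known-noise rate up to logarithms. No fixed length guarantees even consistency. Several questions remain.

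1. Our estimator searches over a net and is not computationally efficient. We do not know whether a polynomial-time method attains the same guarantee.
2. For arbitrary lists, we locate the threshold only between $\log n$ and $\log^2n$.
3. We have not determined the exact risk for $1\ll K\ll\log n$, the best dependence on $R$, or the threshold for noise of finite smoothness.

## A Proofs of the Upper Bounds

### A.1 Comparing Two Models

Fix $F,\tilde F\in\mathcal F$. An item $a$ has rewards $u_a,\tilde u_a\in[-R,R]$ in the two models. Given a distribution $\mu$ of reward pairs $(u,\tilde u)$, define

$$G(t)=\mathbb E_\mu F(t-u),\qquad X_a(y)=F\big(G^{-1}(y)-u_a\big),$$

and define $\tilde G,\tilde X_a$ in the same way. Thus $X_a$ is the distribution function of $G(U_a)$ on $[0,1]$. Put

$$D_a=\tilde X_a-X_a,\qquad \psi=\tilde F^{-1}\circ F,\qquad E_a(t)=\tilde G^{-1}(G(t))-\tilde u_a-\psi(t-u_a).$$

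At $y=G(t)$ we have $E_a(t)=\tilde F^{-1}(\tilde X_a(y))-\tilde F^{-1}(X_a(y))$. Hence

$$E_a(t)=g_a(y)D_a(y),\qquad g_a(y)=\int_0^1(\tilde F^{-1})'\big(X_a(y)+sD_a(y)\big)\,ds. \tag{2}$$

**Lemma A.1.** *There are a compact interval $\mathcal Y\subset(0,1)$ and a radius $\tau_0<\operatorname{dist}(\mathcal Y,\{0,1\})$, depending only on $M,\tau,\gamma,R$, with the following properties. First, $G([-3R-1,3R+1])\subset\mathcal Y$. Second, $G^{-1}$, $D_a$ and $g_a$ extend analytically to the complex $\tau_0$-neighborhood of $\mathcal Y$, where they and their first derivatives are bounded by $C$. Moreover, $c\le\psi'\le C$ on $[-1,4R+1]$.*

*Proof.* Let $H$ be any of $F,\tilde F,G,\tilde G$. Uniformly over the class, $H'$ is bounded below on each compact interval and has exponentially decaying tails. Also $H'$ and $H''$ are bounded on $|\operatorname{Im}z|\le\tau/2$. So $H$ maps each compact interval into a fixed compact subset of $(0,1)$, and $H^{-1}$ maps each such subset into a fixed compact interval.

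The analytic inverse function theorem extends $H^{-1}$ boundedly to discs of uniform radius around the points of such a subset. These extensions agree on overlaps because they agree on the real axis. Composing them, shrinking the radius and applying Cauchy's estimate proves the second claim. The last claim follows from $\psi'=f/(\tilde f\circ\psi)$. ∎

**Lemma A.2.** *Let $\Psi\in C^1[0,4R]$ satisfy $\lambda_-\le\Psi'\le\lambda_+$. Suppose finitely many triples $(\Delta_p,\tilde\Delta_p,e_p)$, with $0\le\Delta_p\le2R$, satisfy*

$$|\Psi(t+\Delta_p)-\Psi(t)-\tilde\Delta_p|\le e_p\quad\text{for all }t\in[0,2R].$$

*Then some $\lambda\in[\lambda_-,\lambda_+]$ satisfies $|\tilde\Delta_p-\lambda\Delta_p|\le e_p$ for every $p$.*

*Proof.* Triples with $\Delta_p=0$ satisfy the conclusion for every $\lambda$. For the others, let $I_p=\{\lambda:|\tilde\Delta_p-\lambda\Delta_p|\le e_p\}$. The number

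$$\frac1{\Delta_p\Delta_q}\int_0^{\Delta_q}\!\!\int_0^{\Delta_p}\Psi'(t+t')\,dt'\,dt$$

lies in $[\lambda_-,\lambda_+]$. Integrating first in $t'$ shows that it lies in $I_p$, and integrating first in $t$ shows that it lies in $I_q$. So the intervals $I_p\cap[\lambda_-,\lambda_+]$ intersect pairwise, and therefore have a common point. ∎

### A.2 Stability for Sampled Lists

Consider a list consisting of a fixed item $a$ and $k-1$ items whose reward pairs are i.i.d. from $\mu$. Let $h_a$ be the total variation distance between the two ranking laws, averaged over those $k-1$ items.

**Lemma A.3.** *There is an even probability density $\kappa$ on $[-1,1]$, depending only on $k,M,\tau,\gamma,R$, such that*

$$\sup_{|t|\le3R}|(\kappa*E_a)(t)|\le C\sqrt k\,h_a+Ce^{-ck}.$$

*Proof.* **Ranks determine the low frequencies of $D_a$.** Write $\hat D_a(\omega)=\int_0^1e^{\mathrm i\omega y}D_a(y)\,dy$. Fix $|\omega|\le k/8$ and let $z=1+8\mathrm i\omega/k$. Extend the other items to an infinite i.i.d. sequence. Draw an independent $N\sim\mathrm{Poisson}(k/8)$, and let $T$ count those among the first $N$ that are ranked below $a$. Define

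$$\Gamma=\frac8k\sum_{j=0}^{T-1}z^j.$$

Given $Y=G(U_a)$, the count $T$ is Poisson with mean $kY/8$. Thus $\mathbb E[z^T\mid Y]=e^{\mathrm i\omega Y}$, and

$$\mathbb E\Gamma=\mathbb E\int_0^Ye^{\mathrm i\omega y}dy=\int_0^1e^{\mathrm i\omega y}(1-X_a(y))\,dy.$$

The same identity holds in the second model with $\tilde X_a$.

The statistic $\Gamma\mathbf 1\{N<k\}$ is a function of $N$ and the observed ranking. Its modulus is at most $8|z|^k\le8e^{32\omega^2/k}$. Since $|z|\le\sqrt2$, in either model

$$\mathbb E|\Gamma|\mathbf 1\{N\ge k\}\le C\,\mathbb E2^N\mathbf 1\{N\ge k\}\le C2^{-k}\,\mathbb E4^N=C2^{-k}e^{3k/8}\le Ce^{-k/4}.$$

Comparing the two models gives

$$|\hat D_a(\omega)|\le16h_ae^{32\omega^2/k}+Ce^{-k/4}\qquad(|\omega|\le k/8). \tag{3}$$

Also $|\hat D_a(\omega)|\le C/(1+|\omega|)$ for all $\omega$, because $D_a$ has variation at most 2 and vanishes at both endpoints.

**The test function has almost no high frequencies.** Let $\kappa(t)=Z^{-1}e^{-\alpha kt^2}\mathbf 1\{|t|\le1\}$, with $\alpha\le1$ chosen below. Then $Z^{-1}\le C\sqrt k$. For $|t_0|\le3R$, equation (2) gives

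$$(\kappa*E_a)(t_0)=\int_{G(t_0-1)}^{G(t_0+1)}V(y)D_a(y)\,dy,\qquad V=Z^{-1}e^{-\alpha k(G^{-1}-t_0)^2}g_a\,(G^{-1})'.$$

For real $A$ and complex $\zeta$, we have $\operatorname{Re}(A+\zeta)^2\ge A^2/2-3|\zeta|^2$. Lemma A.1 therefore gives, for $y\in\mathcal Y$ and $|x|<\tau_0$,

$$|V(y+\mathrm ix)|\le C\sqrt k\exp\Big(-\tfrac12\alpha k\big(G^{-1}(y)-t_0\big)^2+C_1\alpha kx^2\Big),$$

where $C_1\ge1$ does not depend on $\alpha$. Choose $\alpha=1/(256C_1)$, and fix $0<\tau_1<\tau_0$ with $C_1\tau_1^2\le1/4$.

Let $\hat V$ be the Fourier transform of $V$ restricted to the interval of integration. Shift the contour to height $x\operatorname{sign}(\omega)$, where $x=\min\{\tau_1,128|\omega|/k\}$. The two vertical sides contribute at most $C\sqrt k\,e^{-\alpha k/4}/(1+|\omega|)$. The horizontal side contributes at most $C\exp(kx^2/256-|\omega|x)$. This equals $Ce^{-64\omega^2/k}$ when $|\omega|\le\tau_1k/128$, and is at most $Ce^{-\tau_1|\omega|/2}$ otherwise. Hence

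$$|\hat V(\omega)|\le Ce^{-64\omega^2/k}\mathbf 1\{|\omega|\le k/8\}+\frac{Ce^{-ck}}{1+|\omega|}.$$

By Plancherel's identity, $|(\kappa*E_a)(t_0)|\le\int|\hat V||\hat D_a|$. Apply (3) against the first term, and $|\hat D_a|\le C/(1+|\omega|)$ against the second. ∎

### A.3 Stability for Arbitrary Lists

Now fix a list of $k$ items and let $\mu$ be its empirical distribution. Let $h$ be the total variation distance between the two ranking laws.

**Lemma A.4.** $\displaystyle\max_a\sup_{|t|\le3R}|E_a(t)|\le Ch+Ce^{-c\sqrt k}.$

*Proof.* The choice of $\mu$ gives

$$\sum_jX_j(y)=\sum_j\tilde X_j(y)=ky,\qquad\sum_jD_j=0. \tag{4}$$

In particular, all these distribution functions are Lipschitz. Let $\tau_2=\tau_0/5$ and $\ell=\alpha\sqrt k$, where $\alpha>0$ is a new small constant. Until the last line, constants do not depend on $\alpha$. Bounded $k$ is trivial by (2), so assume $\ell\ge1/\tau_2$.

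Fix $y_c\in\mathcal Y$ with $\max_j|D_j(y_c)|\ge e^{-\ell}$. We show that this maximum is at most $4h$.

**Finding an interval on which the discrepancy persists.** Let

$$W_j(y)=D_j(y)e^{-\ell(y-y_c)^2/\tau_2^2}.$$

Choose $(a,y_0)$ to maximize $|W_j(y)|$ over $j$ and $y\in[0,1]$, and call the maximum $W^*$. Since $W^*\ge e^{-\ell}$ and $|D_a|\le1$, we have $|y_0-y_c|\le\tau_2$. Put $m=|D_a(y_0)|$. Then $m\ge\max_j|D_j(y_c)|$, and maximality gives

$$|D_j(y)|\le me^{C\ell|y-y_0|}\quad\text{for all }j\text{ and }y\in[0,1]. \tag{5}$$

On the disc $|z-y_c|\le4\tau_2$ we have $|W_a|\le Ce^{16\ell}\le W^*e^{C\ell}$. On its real diameter, $|W_a|\le W^*$. In either half-disc, the harmonic measure of the arc, seen from a point with $|z-y_c|\le2\tau_2$, is at most $C|\operatorname{Im}z|$. Subharmonicity of $\log|W_a|$ gives $|W_a(z)|\le W^*e^{C\ell|\operatorname{Im}z|}$ at such points.

It follows that $|D_a(z)|\le Cm$ for $|z-y_0|\le1/\ell$. By Cauchy's estimate, there is $w=c/\ell$ such that $D_a$ has constant sign and modulus at least $m/2$ on $|y-y_0|\le2w$. By symmetry, take the sign to be positive. Note that $kw^2=c^2/\alpha^2$.

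**Detecting the discrepancy from the rank of $a$.** Let $q$ be a smooth step that rises from 0 to 1 on $[y_0-w,y_0+w]$, with $0\le q'\le C/w$ and $|q''|\le C/w^2$. For $s\in[0,1]$, draw independent variables $Y_j$ with distribution functions $X_j^s=X_j+sD_j$. Set

$$T(y)=\#\{j\ne a:Y_j\le y\},\qquad Q(y)=\mathbb E\,q(T(y)/k),\qquad I(s)=\int_0^1Q\,dX^s_a.$$

At $s=0$ and $s=1$, the order of the $Y_j$ has the two ranking laws under comparison. So $|I(1)-I(0)|\le h$.

The function $Q$ is multilinear in $(X_j^s(y))_{j\ne a}$. Write $\partial_jQ$ for its partial derivatives, and use dots for derivatives in $y$. Differentiating and integrating by parts,

$$I'(s)=\int_0^1\sum_{j\ne a}\partial_jQ\,\big(D_j\dot X_a^s-D_a\dot X_j^s\big)\,dy.$$

By (4), the bracketed factors sum to $-kD_a$. Their absolute values sum to at most $k(1+\dot X^s_a)\max_j|D_j|$.

The derivative $\partial_jQ$ is the expected change in $q(T/k)$ when the indicator of $j$ is switched from 0 to 1. With $p(y)=\mathbb P(|T(y)/k-y_0|\le w+1/k)$, Taylor's theorem gives

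$$\big|\partial_jQ-k^{-1}\mathbb Eq'(T/k)\big|\le\frac{Cp(y)}{k^2w^2}.$$

We have $|\mathbb ET(y)/k-y|\le1/k$, and $w\ge8/k$ for small $\alpha$. For $|y-y_0|\ge2w$, Hoeffding's inequality thus gives $p(y)\le e^{-k(y-y_0)^2/8}$. Together with (5), for small $\alpha$ this yields

$$p(y)\max_j|D_j(y)|\le me^{-kw|y-y_0|/8}\qquad(|y-y_0|\ge2w). \tag{6}$$

For $|y-y_0|\le2w$, the left side is at most $Cm$ by (5). Since $\int_0^1(1+\dot X_a^s)=2$,

$$-I'(s)\ge\int_0^1\mathbb Eq'(T(y)/k)\,D_a(y)\,dy-\frac{Cm}{kw^2}.$$

Because $\mathbb Eq'(T/k)\le Cp/w$, equation (6) bounds the part of this integral over $|y-y_0|\ge2w$ by $Cm/(kw^2)$ in absolute value. Because $\mathbb E|T(y)/k-y|\le2/\sqrt k$,

$$\int_{|y-y_0|\le2w}\mathbb Eq'(T(y)/k)\,dy\ge1-\frac{C}{w\sqrt k}\ge1-C\alpha.$$

So $-I'(s)\ge m(1-C\alpha)/2-C\alpha^2m\ge m/4$ for small $\alpha$, and hence $m\le4h$.

We have shown that $\max_j\sup_{\mathcal Y}|D_j|\le4h+e^{-\alpha\sqrt k}$. Equation (2) completes the proof. ∎

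### A.4 Proof of Theorem 3.1

**Reduction to the net.** Every law in $\mathcal F$ has mass at most $\eta/4$ outside $[-C\iota,C\iota]$. Cover this interval by $O(\iota)$ intervals of length $\tau/2$. On each, the density is determined to accuracy $\eta/(C\iota)$ by $O(\iota)$ Taylor coefficients, each given to $O(\iota)$ bits. Hence

$$\log|\mathcal Q|\le\log\mathcal N(\eta)+C\iota^3.$$

Let $(r^\circ,F^\circ)\in\mathcal Q$ be within $\eta$ of the truth in both coordinates. Cauchy's estimate gives $\|f'\|_1\le C$. So replacing the truth by $(r^\circ,F^\circ)$ changes the law of each utility by at most $C\eta$ in total variation, and the law of the data by at most $CnK\eta\le\delta/2$. It also changes the reward by at most $2\eta$ in $\|\cdot\|_{\mathcal D}$. It therefore suffices to prove the bound under $(r^\circ,F^\circ)$, with failure probability $\delta/2$.

**Bounding the Hellinger error.** Fix a candidate in $\mathcal Q$. For an ordered $k$-tuple $S$ in list $i$, let $P_{i,S}$ and $P^\circ_{i,S}$ be the ranking laws under the candidate and under $(r^\circ,F^\circ)$. Put

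$$H^2_{i,S}=1-\sum_\sigma\sqrt{P_{i,S}(\sigma)P^\circ_{i,S}(\sigma)}.$$

For arbitrary lists, let $Z_{i,S}=H^2_{i,S}$. For sampled lists, let $Z_{i,S}$ be the conditional expectation of $H^2_{i,S}$ given the first response of $S$. In both cases

$$\xi_{i,S}=\tfrac12\log\frac{P_{i,S}(\sigma^i|_S)}{P^\circ_{i,S}(\sigma^i|_S)}+Z_{i,S}$$

satisfies $\mathbb Ee^{\xi_{i,S}}=\mathbb E(1-Z_{i,S})e^{Z_{i,S}}\le1$. Variables attached to disjoint tuples are independent.

Let $K'=\lfloor K/k\rfloor$. The quantity $K'\operatorname{avg}_S\xi_{i,S}$ is the average, over all orderings of list $i$, of the sum of $\xi$ over the first $K'$ consecutive blocks. Jensen's inequality and independence across lists give

$$\mathbb E\exp\Big(K'\sum_i\operatorname{avg}_S\xi_{i,S}\Big)\le1.$$

Apply Markov's inequality and a union bound over $\mathcal Q$. At $(\hat r,\hat F)$ the sum of the log-likelihood ratios is nonnegative. So, with probability at least $1-\delta/2$, that candidate satisfies

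$$\frac1n\sum_i\operatorname{avg}_SZ_{i,S}\le\frac{2k\log(2|\mathcal Q|/\delta)}{nK}. \tag{7}$$

**Bounding the reward error.** Use the notation of Appendix A.1, with first model $(r^\circ,F^\circ)$ and second model $(\hat r,\hat F)$. Take two items $a,a'$ that share the same $\mu$, ordered so that $\Delta=u_a-u_{a'}\ge0$. Put $\tilde\Delta=\tilde u_a-\tilde u_{a'}$. Then

$$E_a(t+u_a)-E_{a'}(t+u_a)=\psi(t+\Delta)-\psi(t)-\tilde\Delta. \tag{8}$$

The function $\psi$ is the same for all lists. If $t\in[0,2R]$, then $|t+u_a|\le3R$. Recall also that $\mathsf{TV}^2\le2H^2$.

For sampled lists, let $\mu$ be induced by the sampling distribution of list $i$. Write $Z_{i,j}$ for the common value of $Z_{i,S}$ over tuples that start with $j$. Convolve (8) with $\kappa$ and apply Lemma A.3. Lemma A.2 with $\Psi=\kappa*\psi$ gives one $\lambda\in[c,C]$ such that every pair $j,j'$ in every list $i$ satisfies

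$$(\tilde\Delta-\lambda\Delta)^2\le Ck(Z_{i,j}+Z_{i,j'})+Ce^{-ck}.$$

For arbitrary lists, apply Lemma A.4 to each tuple $S$ and use (8) for its first two entries. Lemma A.2 with $\Psi=\psi$ gives one $\lambda\in[c,C]$ such that all these pairs satisfy

$$(\tilde\Delta-\lambda\Delta)^2\le CZ_{i,S}+Ce^{-c\sqrt k}.$$

Average these inequalities and use (7). For large $C_0$, the exponential terms are at most $C/(nK)$. The factor multiplying $\log(2|\mathcal Q|/\delta)/(nK)$ is $O(k^2)$ in the first case and $O(k)$ in the second. Both are $O(\iota^2)$. ∎

### A.5 Proof of Theorem 3.2

In the linear case $\log\mathcal N(\eta)\le Cd\iota$ and $\|\hat\theta-\lambda\theta^\star\|_2\le CB$. So on the event of Theorem 3.1, $\|\hat\theta-\lambda\theta^\star\|_\Sigma\le\beta$. By Cauchy–Schwarz and the optimality of $\hat\pi_{\mathsf{PE}}$,

$$\lambda\langle\theta^\star,\bar\phi(\hat\pi_{\mathsf{PE}})-v\rangle\ge\hat J(\hat\pi_{\mathsf{PE}})\ge\hat J(\pi^\star)\ge\lambda\langle\theta^\star,\bar\phi(\pi^\star)-v\rangle-2\beta\|\bar\phi(\pi^\star)-v\|_{\Sigma^{-1}}.$$

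Divide by $\lambda\ge c$. ∎

## B Proofs of the Lower Bounds

### B.1 A Direction That Rankings Cannot See

Write $x=e^{-t}$, so that $F_0=e^{-x}$ and $f_0=xe^{-x}$. Let $\mathcal V$ be the vector space of finite sums

$$p(t)=\sum_\mu c_\mu e^{-\mu x},\qquad \mu\in\mathbb Q,\ \mu\ge1,\qquad\sum_\mu c_\mu=0,$$

with norm $\|p\|=\sum_\mu\mu|c_\mu|$.

On the strip $|\operatorname{Im}t|<1$ we have $\operatorname{Re}x\ge|x|/2$. Therefore

$$|p'(t)|\le\|p\|\,|f_0(t)|,\qquad|f_0(t)|\le|x|e^{-|x|/2}\le2.2\,e^{-|\operatorname{Re}t|}. \tag{9}$$

If $\|p\|<1/2$, it follows that $F_0+p\in\mathcal F$, with density within a factor $1\pm\|p\|$ of $f_0$.

Set $\theta_0=0$ and $w_j=e^{\theta_j}$. Let $\Phi(\theta,p)$ collect all ranking probabilities of all lists in $\{0,1,2\}^K$ under noise $F_0+p$. This noise is a signed mixture of shifted Gumbel laws. So $\Phi$ is a polynomial in the coefficients of $p$, with PL probabilities as coefficients. In particular, $\Phi$ is smooth on each finite-dimensional subspace of $\mathbb R^2\times\mathcal V$.

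For a positive rational $\mu$, let $\nu(\mu)$ be the exponent of 3 in its prime factorization. Like the logarithm, $\nu$ turns products into sums, but it is not proportional to the logarithm. Rankings of bounded length probe the noise at only finitely many rationals, which lets us use $\nu$ as a second reward scale.

**Lemma B.1.** *Suppose $\|p\|<1/2$ and $w_1,w_2$ are rational, with $\nu(w_1)=0$ and $\nu(w_2)=1$. Then there is $g\in\mathcal V$ such that the derivative of $\Phi$ at $(\theta,p)$ in the direction $(e_2,g)$ is zero. If $(w_1,w_2)=(2,3)$ and $p=0$, one can take $\|g\|\le C^K$.*

*Proof.* **First variation.** Let $F=F_0+p$ have density $f$, and write $F_j=F(\cdot-\theta_j)$ and $f_j=F_j'$. We look for $g$ of the form $\chi f$. The variation of $\theta_j$ equals $\nu(w_j)$ for $j=0,1,2$. Hence the variation of $F_j$ is $\xi_jf_j$, where

$$\xi_j(t)=\chi(t-\theta_j)-\nu(w_j).$$

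Items of types $j_1,\dots,j_K$ have increasing utilities with probability $\int_{t_1<\dots<t_K}\prod_l dF_{j_l}(t_l)$. Vary one factor at a time and integrate out its variable. The variations vanish at $\pm\infty$, so the derivative equals

$$\sum_{l=1}^{K-1}\int A_l(t)B_l(t)f_{j_l}(t)f_{j_{l+1}}(t)\big(\xi_{j_l}(t)-\xi_{j_{l+1}}(t)\big)\,dt. \tag{10}$$

Here $A_l(t)=\mathbb P(U_1<\dots<U_{l-1}<t)$ and $B_l(t)=\mathbb P(t<U_{l+2}<\dots<U_K)$.

Each $F_j$ is a polynomial in $e^{-x/D_0}$ for a common integer $D_0$, and so are the iterated integrals $A_l$ and $B_l$. Every product $A_lB_lf_{j_l}f_{j_{l+1}}$ is therefore a linear combination of functions $(\mu x)^2e^{-\mu x}$, with $\mu$ in a finite set $\mathcal M$ of positive rationals. Define

$$\mathcal L(\mu)=\int\chi(t)(\mu x)^2e^{-\mu x}\,dt.$$

Since $\int(\mu x)^2e^{-\mu x}dt=1$, a shift of variable gives

$$\int\xi_j(t)(\mu x)^2e^{-\mu x}\,dt=\mathcal L(\mu/w_j)-\nu(w_j).$$

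Suppose $\mathcal L=-\nu$ at all points $\mu/w_j$ with $\mu\in\mathcal M$. Then the right side equals $-\nu(\mu)$ for every $j$, and (10) vanishes.

**Interpolation.** Choose integers $D,N$ so that these points lie in $\{m/D:1\le m\le N\}$. Put $z=e^{-x/D}$ and take $\chi=(1-z)q(z)/x$, where $q$ is a polynomial of degree less than $N$. The function $g=\chi f$ is a finite sum of exponentials in $x$ with rational rates at least 1, and it vanishes at $x=0$. So $g\in\mathcal V$. Moreover,

$$\mathcal L(m/D)=\frac{m^2}{D}\int_0^1(1-z)q(z)z^{m-1}\,dz.$$

The Gram matrix of $1,z,\dots,z^{N-1}$ under the weight $1-z$ is positive definite. Hence some $q$ solves $\mathcal L(m/D)=-\nu(m/D)$ for all $m\le N$.

**Size of the solution.** If $(w_1,w_2)=(2,3)$ and $p=0$, then $\mathcal M\subset\{1,\dots,3K\}$, and we may take $D=6$ and $N=18K$. The prescribed moments $-6\nu(m/6)/m^2$ are bounded by 6 in absolute value.

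The orthonormal Legendre polynomials on $[0,1/2]$ of degree less than $N$ have coefficients at most $C^N$, and $\int_0^1(1-z)q^2\ge\frac12\int_0^{1/2}q^2$. So the smallest eigenvalue of the Gram matrix is at least $C^{-N}$. The coefficients of $q$, and hence $\|g\|$, are at most $C^K$. ∎

### B.2 Proof of Theorem 4.1

Let $\mathcal U$ be the set of pairs $(\theta,p)$ with $\|\theta-(\log2,\log3)\|_2<0.01$, $p\in\mathcal V$ and $\|p\|<\epsilon$. The differential of $\Phi$ has finite-dimensional range. Let $r_{\max}$ be its largest rank on $\mathcal U$. Choose a point $(\theta,p)$ attaining it, together with $r_{\max}$ directions whose images are linearly independent.

Independence persists under small changes of $\theta$. The numbers $2^i5^j$ with $i,j\in\mathbb Z$ are dense in $(0,\infty)$. We may thus assume that $w_1$ and $w_2/3$ both have this form. Lemma B.1 then gives a direction $(e_2,g)$ in the kernel of the differential.

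Restrict $\Phi$ to $\mathbb R^2\times\mathcal V_0$, where $\mathcal V_0$ is a finite-dimensional subspace that contains $p$, $g$ and the noise components of the chosen directions. Near $(\theta,p)$, the restriction has rank at least $r_{\max}$ by continuity and at most $r_{\max}$ by maximality. By the constant rank theorem, its level set is locally a smooth manifold whose tangent space is the kernel. So there is a curve $(\theta(s),p(s))$ in $\mathcal U$ through $(\theta,p)$, with $\theta'(0)=e_2$, along which $\Phi$ is constant.

Let $b=\theta_1/\theta_2$, which lies in $[1/2,3/4]$. Then

$$b\theta_2(s)-\theta_1(s)=bs+O(s^2).$$

For small $s>0$, the models at $s$ and $-s$ have different optimal actions and identical laws for all lists of length $K$. Shorter lists follow by marginalization. The density bounds follow from (9). ∎

### B.3 Proof of Theorem 4.2

We use Le Cam's two-point bound. Suppose two models have opposite optimal actions, each with value gap at least $\Delta$. Then every learner has expected sub-optimality at least $\Delta(1-\mathsf{TV})/2$ in one of them, where $\mathsf{TV}$ is the distance between the laws of the data.

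**Part (a).** Apply this bound to the models of Theorem 4.1, for which $\mathsf{TV}=0$.

**Part (b).** Take $\theta=(\log2,\log3)$ and $b=\log2/\log3$. Let $g$ be given by Lemma B.1 with $p=0$, so that $\|g\|\le C^K$. For a fixed list and ranking $\sigma$, let $P_s(\sigma)$ be its probability in the model $(\theta+se_2,F_0+sg)$. Put $s_1=1/(4+2\|g\|)\ge C^{-K}$.

For complex $|s|\le s_1$, equation (9) shows that each utility density is analytic in $s$ and bounded by $Ce^{-|t|}$. Integrating over the ordered region shows that $P_s(\sigma)$ is analytic in $s$, with $|P_s(\sigma)|\le C^K/K!$.

The linear Taylor coefficient vanishes by Lemma B.1, and the even coefficients cancel in $P_s-P_{-s}$. Cauchy's estimate therefore gives, for real $0<s\le s_1/2$,

$$|P_s(\sigma)-P_{-s}(\sigma)|\le\frac{C^Ks^3}{K!}.$$

For such $s$, the noise densities are at least $f_0/2$ and all weights $w_j$ lie in $[1,4]$. Comparison with the PL formula gives $P_{-s}(\sigma)\ge8^{-K}/K!$. Summing over the $K!$ rankings,

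$$\mathsf{KL}(P_s\|P_{-s})\le\chi^2(P_s\|P_{-s})\le C^Ks^6$$

for every list.

Take $s=C_2^{-K}n^{-1/6}$ with $C_2$ large. By the chain rule, the divergence between the laws of the data is at most $1/2$, even if the lists are chosen adaptively. Pinsker's inequality gives $\mathsf{TV}\le1/2$. The value gap is $bs$, so the risk is at least $bs/4\ge C^{-K}n^{-1/6}$.

**Part (c).** For the lower bound, keep the same $\theta$ and $b$, and compare the rewards $\theta\pm se_2$ under Gumbel noise. Even if all utilities are revealed, each contributes $O(s^2)$ to the divergence. Take $s=c/\sqrt{nK}$.

For the upper bound, apply Theorem 3.2 with $d=2$, $v=0$ and $\delta=1/(nK)$. Each outcome is sampled with probability at least $1/8$. So every list contains each outcome at least $K/16$ times, except with probability at most $3ne^{-cK}\le1/(nK)$. On this event $\Sigma_{\mathcal D}\succeq cI$, and the coverage factor is bounded. Sub-optimality is always bounded, so the failure events contribute $O(1/(nK))$ to its expectation. ∎
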